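# The exact worst-case rate of spline modal regression in the partially varying coefficient single-index model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the spline modal regression estimator of Zhu, Lv, Yu and Deng recovers the index when the errors may be heteroscedastic. The bandwidth is fixed, the unknown functions have smoothness $r>1$, and there are $K$ equal knot intervals, with $n^a\le K\le n^{1/2-a}$ for a small $a>0$. With more than three index variables, the index first passes through a fixed transformation. Under boundedness, centring and quadratic growth conditions, the worst-case error has exact order
$$n^{-1/2}+K^{-r}+\min\{K^2/n,\ (K/n)^{1/2}\}.$$
The lower bounds use errors that are symmetric and log-concave given all covariates. The estimator is therefore root-$n$ consistent at every law in the class if and only if $n^{1/(2r)}\lesssim K\lesssim n^{1/4}$. The usual choice $K\asymp n^{1/(2r+1)}$ misses this window, so its published nonparametric rate for the index is sharp, and asymptotic normality needs further assumptions. For $1<r<2$, no data-driven choice of $K$ in the stated range improves on the worst-case rate $n^{-r/(r+2)}$.

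**Keywords:** Lower bound; Modal regression; Number of knots; Heteroscedasticity; SCAD

## 1. Introduction

The partially varying coefficient single-index model (PVCSIM) of Wong, Ip and Zhang (2008) is
$$Y=Z^T\theta(U)+g(X^T\beta)+\varepsilon, \tag{1.1}$$
where $X\in\mathbb R^p$ with $p\ge2$, $Z\in\mathbb R^q$, $U$ is scalar, and $\beta$ is a unit vector with positive first entry. Feng and Xue (2013) selected variables in (1.1) by penalized least squares. Zhu, Lv, Yu and Deng (2015) combined splines and the SCAD penalty of Fan and Li (2001) with the modal criterion of Yao, Lindsay and Li (2012).

For $K\asymp n^{1/(2r+1)}$ knots, Zhu et al. state three results. The index has error $O_p(K^{-r})$. Selection is consistent when the tuning parameters tend to zero more slowly than $K^{-r}$. The nonzero index coefficients are root-$n$ asymptotically normal. Next to the third result, the first two look conservative. However, the conditions allow the error distribution to vary with the covariates, and we show that this makes the first two results sharp for the index.

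Earlier work gives sufficient conditions on $K$. For least squares with a four times differentiable regression function and design density, Wang and Yang (2007) use $n^{1/6}\ll K\ll n^{1/5}(\log n)^{-2/5}$. For single-index quantile regression, Ma and He (2016) allow $K$ up to $n^{1/4}$, apart from logarithms. Andresen (2014) gives finite-sample sufficient conditions for a wavelet sieve. We know of no earlier proof that the exponent $1/4$ can be necessary.

In this paper we find the worst-case error of the modal estimator for $n^a\le K\le n^{1/2-a}$, with a fixed bandwidth, equal knot spacing, and the regularity conditions of the Appendix. For $r\ge2$ the answer is as follows.

| Order of $K$ | Worst-case index error |
|---|---|
| below $n^{1/(2r)}$ | $K^{-r}$ |
| $n^{1/(2r)}$ to $n^{1/4}$ | $n^{-1/2}$ |
| $n^{1/4}$ to $n^{1/3}$ | $K^2/n$ |
| above $n^{1/3}$ | $(K/n)^{1/2}$ |

Each rate slower than $n^{-1/2}$ is also reached by a single fixed distribution, along a subsequence and up to an arbitrarily slowly vanishing factor. For $1<r<2$ the root-$n$ window is empty, and we construct distributions that defeat all admissible values of $K$ at once.

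Both sources of bias have precedents. The term $K^{-r}$ is a product of approximation errors, as in the partially linear models of Rice (1986) and Donald and Newey (1994). The other term arises because overfitting changes the profile criterion by the trace term of Takeuchi (1976), which depends on the direction. Related own-observation biases appear in Hausman et al. (2012), Newey and Robins (2018) and Cattaneo, Jansson and Ma (2019). Here the spline basis moves with the parameter, and this can raise the familiar order $K/n$ to $K^2/n$.

Section 2 defines the estimator and gives the matching bounds. Section 3 treats the choice of $K$. Section 4 describes the examples, and Section 5 concludes. Conditions and proofs are in the Appendix.

## 2. Estimation and variable selection

### 2.1. The spline estimator

Scale the covariates so that $|X|\le1$ and $U\in[-1,1]$, where $|\cdot|$ is the Euclidean norm. Write $\beta(b)=((1-|b|^2)^{1/2},b^T)^T$, with $b$ in a closed ball $\mathcal B$ about zero of radius less than one. The true value $b_0$ lies in a smaller concentric ball $\mathcal B_0$.

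Let $X^\circ$ consist of the first $p$ coordinates of a uniform point on the unit sphere of $\mathbb R^{p'}$, where $p'$ is the least odd integer with $p'\ge\max(p,3)$. Put
$$\Lambda(x)=2P(X_1^\circ\le x)-1,\qquad t_b=\Lambda(X^T\beta(b)).$$
The map $\Lambda$ is an increasing polynomial on $[-1,1]$, and we regard the link as a function of $t_b$. For $p\le3$, $\Lambda$ is the identity, as in Zhu et al. For larger $p$ it is a version of the transformation of Wang and Yang (2007), which avoids nearly empty knot intervals.

For $f=(\theta_1,\dots,\theta_q,g)$, define
$$m_{b,f}=Z^T\theta(U)+g(t_b),\qquad R_n(b,f)=-\mathbb P_n\phi_h(Y-m_{b,f}).$$
Here $\mathbb P_n$ averages over an i.i.d. sample, $\phi_h$ is the $N(0,h^2)$ density, and $h$ is fixed. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the uniform distribution on $[-1,1]$.

Let $\mathcal S$ be the space of $f$ whose components are splines of degree $M$ with simple knots and $K$ equal knot intervals on $[-1,1]$, where $M\ge2$ and $M+1>r$. Fix $B\ge3$. The estimator $(\hat b,\hat f)$ is any minimizer of
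$$R_n(b,f)+\sum_{j=1}^q p_{\lambda_1}(\|\theta_j\|)+\sum_{s=1}^{p-1}p_{\lambda_2}(|b_s|) \tag{2.1}$$
over $b\in\mathcal B$ and $f\in\mathcal S$ with $\|f\|_\infty\le B$, and $\hat\beta=\beta(\hat b)$. The SCAD penalty $p_\lambda$ vanishes at zero, is nondecreasing and $\lambda$-Lipschitz, has slope $\lambda$ on $[0,\lambda]$, and is constant beyond $3.7\lambda$.

Throughout, $r>1$ and
$$n^a\le K\le n^{1/2-a}, \tag{2.2}$$
where $a\in(0,1/(2r+4))$ is fixed and may be arbitrarily small.

### 2.2. Matching bounds for PVCSIM

Let $\mathcal P$ be the class of laws satisfying conditions D1–D5 of the Appendix with a sufficiently large constant $L$. These conditions require bounded covariates and densities, smoothness $r$, centred errors, and quadratic growth of the population criterion. Let $\mathcal P_{\rm sym}$ be the subclass in which $\varepsilon$ has a symmetric log-concave density given $(U,X,Z)$. Put
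$$\delta_n=K^{-r}+(K/n)^{1/2},\qquad \rho_n=n^{-1/2}+K^{-r}+\min\{K^2/n,(K/n)^{1/2}\}.$$

**Theorem 1.** *Assume (2.2).*

(a) *If $\lambda_1=\lambda_2=0$, then $|\hat\beta-\beta_0|=O_p(\rho_n)$ uniformly over $\mathcal P$.*

(b) *Fix $P\in\mathcal P$, and let $\lambda_1,\lambda_2\to0$ with $\lambda_1/\delta_n\to\infty$. Then $|\hat\beta-\beta_0|=O_p(\rho_n)$. If also $K^3/n\to0$ and $\lambda_2/\rho_n\to\infty$, then $\hat\beta$ and $\hat\theta$ have exactly the true zero components with probability tending to one.*

**Theorem 2.** *Assume (2.2), and let $n\to\infty$ along a sequence on which $\sqrt n\rho_n\to\infty$. Fix $b_0\in\mathcal B_0$. Let $\lambda_1,\lambda_2\to0$, with zero allowed, and suppose that either $b_0\ne0$ or $\lambda_2=o(\rho_n)$.*

(a) *There are $c>0$ and laws $P^{(n)}\in\mathcal P_{\rm sym}$ with index $\beta(b_0)$ such that $P^{(n)}(|\hat\beta-\beta_0|\ge c\rho_n)\to1$.*

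(b) *For every positive sequence $\epsilon_n\to0$, there is one law $P\in\mathcal P_{\rm sym}$ with index $\beta(b_0)$ such that $\limsup_n P(|\hat\beta-\beta_0|\ge\epsilon_n\rho_n)=1$.*

*If $K\le n^{1/3}/\log n$, these bounds hold simultaneously for all local minimizers of (2.1) with $\|f-f_0\|\le C_0\delta_n$, for any fixed $C_0$. If $K^{r+2}/n\to0$, the error can be taken to be standard normal and independent of $(U,X^T\beta_0,Z)$.*

**Remark 1.** The remaining term $n^{-1/2}$ is unavoidable by the usual two-point argument. Take the law of Section 4 without perturbations, at two values of $b_0$ a distance $cn^{-1/2}$ apart. The Kullback–Leibler divergence between the two samples is $O(c^2)$.

**Remark 2.** Take $p=2$, an integer $r>2$ and $K\asymp n^{1/(2r+1)}$, so that $\rho_n\asymp K^{-r}$. The law in Theorem 2(b) satisfies conditions C1–C9 of Zhu et al. (Their C3 asks the $q\times p$ matrix $E(ZX^T|U)$ to be positive definite. We read this as $E(XX^T|U)$.) There are three consequences.

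- The rate in their Theorem 1(a) cannot be replaced by any sequence of smaller order.
- With $b_0=0$, every choice with $K^r\lambda_2\to0$ selects a false variable along a subsequence, under some fixed law. Thus the scale $K^{-r}$ in their Theorem 2 is sharp.
- With $b_0\neq0$ and $\epsilon_n=1/\log n$, the sequence $\sqrt n(\hat\beta-\beta_0)$ is not tight. Their Theorem 3 therefore does not follow from C1–C9. The example exploits the $O_p(K^{-r})$ term discarded after their equation (A.13).

## 3. Selection of the number of knots

**Corollary 1.** *Assume (2.2), and let the estimator be unpenalized or tuned as in the first part of Theorem 1(b). It is root-$n$ consistent at every law in $\mathcal P$ if and only if*
$$K^{-r}=O(n^{-1/2})\quad\text{and}\quad K=O(n^{1/4}).$$
*The same holds for $\mathcal P_{\rm sym}$. Such a sequence $K$ exists if and only if $r\ge2$.*

Indeed, the two conditions say that $\sqrt n\rho_n$ is bounded. Otherwise apply Theorem 2(b) along a subsequence, with $b_0\neq0$ and $\epsilon_n=(\sqrt n\rho_n)^{-1/2}$.

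For $1<r<2$, the smallest order of $\rho_n$ is $n^{-r/(r+2)}$, reached at $K\asymp n^{1/(r+2)}$. The laws in Theorem 2 depend on the sequence $K$, so cross-validation or another data-driven rule might conceivably escape them. The next result excludes this in the worst case, even for a rule that knows $\beta_0$.

**Theorem 3.** *Let $1<r<2$, $b_0\in\mathcal B_0\setminus\{0\}$ and $\bar\lambda_n\to0$. There are $c>0$ and laws $P^{(n)}\in\mathcal P_{\rm sym}$ with index $\beta(b_0)$ under which, with probability tending to one,*
$$|\hat\beta-\beta_0|\ge c\,n^{-r/(r+2)}$$
*simultaneously for all $K$ satisfying (2.2) and all $\lambda_1,\lambda_2\in[0,\bar\lambda_n]$.*

## 4. The examples

### 4.1. A family of symmetric error laws

Let $X=X^\circ$, so that every $t_b$ is uniform on $[-1,1]$. Let $U$ be uniform and $Z$ a vector of independent fair signs, with $U$, $Z$ and $(X,\varepsilon)$ mutually independent. If $b_0\ne0$, order its coordinates so that the first is nonzero. Write $\partial_1$ for the derivative in the first coordinate of $b$, and put
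$$T=t_{b_0},\qquad V=\partial_1t_b|_{b=b_0},\qquad \widetilde V=V/E(V^2|T).$$
Spherical symmetry gives $E(V|T)=0$. The function $E(V^2|T=t)$ is smooth and positive on $(-1,1)$.

Let $\psi=-\phi_h'$, $F_*=\int\psi'\phi_1>0$ and $G_*=\int\psi^2\phi_1$. The even analytic functions $1,\psi',\psi^2$ are linearly independent. Hence there are even $k_1,k_2\in C_c^\infty(\mathbb R)$ whose integrals against $(1,\psi',\psi^2)$ are $(0,1,0)$ and $(0,0,1)$, respectively.

Take continuous functions $\eta,\nu,\sigma,F-F_*$ supported in $[-1/2,1/2]$. Define their *size* to be
$$\|\eta\|_{C^r}+\|\nu\|_\infty+\|\sigma\|_\infty+\|F-F_*\|_\infty .$$
Set $\theta_{0j}\equiv1$ and $g_0(t)=t+\eta(t)$. For small size, give $\varepsilon$ the conditional density
$$\phi_1(y)+\{F(T)-F_*+\widetilde V\nu(T)\}k_1(y)+\widetilde V\sigma(T)k_2(y). \tag{4.1}$$
Then $E\{\psi(\varepsilon)|U,X,Z\}=0$, and
$$E\{\psi'(\varepsilon)|T\}=F(T),\quad E\{\psi'(\varepsilon)V|T\}=\nu(T),\quad E\{\psi(\varepsilon)^2V|T\}=\sigma(T). \tag{4.2}$$

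### 4.2. Two kinds of perturbation

We build these functions from *blocks* on disjoint intervals. On its interval, a block has a nonzero cutoff $\chi\in C_c^\infty$, an amplitude $\alpha>0$ and a frequency $\omega\ge1$.

- **Type I:** $\nu=\alpha\chi\sin(\omega t)$, $\eta=-\omega^{-r}\nu$, $\sigma=0$ and $F=F_*$.
- **Type II:** $\sigma=\alpha\chi\sin(\omega t)$, $1/F=1/F_*+\alpha\chi\cos(\omega t)$ and $\nu=\eta=0$.

The size of a block is $O(\alpha)$, uniformly in $\omega$. Type I produces the term $K^{-r}$, and type II produces the last term of $\rho_n$. If all blocks are of type I, averaging (4.1) given $T$ yields $\phi_1$. The error is then standard normal and independent of $(U,T,Z)$.

**Remark 3.** The index is easy to estimate in these examples by other means. Since $X$ is spherical and $g_0$ is increasing, $E(YX)$ is a positive multiple of $\beta_0$, as in Li and Duan (1989). The normalized sample mean of $YX$ is thus root-$n$ consistent. The loss is caused by the procedure (2.1).

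## 5. Conclusions

Over the class $\mathcal P$ and the range (2.2), spline modal regression has worst-case index error of order $\rho_n$. Guaranteed root-$n$ accuracy requires more knots than the usual choice for estimating the functions, but at most order $n^{1/4}$. Smoothness two is the exact limit of the method.

The lower bounds concern this estimator and are not minimax bounds over all estimators. They use error laws that vary continuously, but not uniformly smoothly, with the covariates. We have not treated data-driven bandwidths, free knots, or $K$ of order $\sqrt n$ and above.

## Appendix: Proofs

Write $R=ER_n$, $v=b-b_0$ and $\tau=|v|$. Note that $\tau\asymp|\beta(b)-\beta_0|$. Without an argument, $\psi$ and $\psi'$ are evaluated at $\varepsilon=Y-m_{b_0,f_0}$. The class $\mathcal P$ is defined by the following conditions.

**D1.** $|X|\le1$, $|Z|\le L$ and $U\in[-1,1]$. The variables $U$ and $t_b$, $b\in\mathcal B$, have densities bounded by $L$.

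**D2.** $b_0\in\mathcal B_0$. Each component of $f_0$ is bounded by $B-1$ and has Hölder norm $\|\cdot\|_{C^r}$ at most $L$.

**D3.** $E(\psi\mid U,X^T\beta_0,Z)=0$.

**D4.** $R(b,f)-R(b_0,f_0)\ge(\tau^2+\|f-f_0\|^2)/L$ for all $b\in\mathcal B$ and all measurable $f$ with $\|f\|_\infty\le B$.

**D5.** For every $s\in C^1[-1,1]$, the function $J_s(b)=E\{\psi\,s(t_b)\}$ satisfies $|\nabla J_s(b)|\le L\|s\|$ and $|\nabla J_s(b)-\nabla J_s(b_0)|\le L\tau\|s'\|$.

Condition D3 is the centring condition of Zhu et al., and D4 identifies the parameters. Condition D5 is automatic if $E(\psi|U,X,Z)=0$, since then $J_s\equiv0$.

The constants $c,C$ do not depend on $n$ or $K$. We use the following standard spline facts (Schumaker, 1981). The Gram matrix of the B-splines has eigenvalues of order $1/K$. Every spline $s$ satisfies
$$\|s^{(j)}\|\le CK^j\|s\|,\qquad \|s^{(j)}\|_\infty\le CK^{j+1/2}\|s\|,\qquad j=0,1,2. \tag{A.1}$$
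There are $f^*\in\mathcal S$, with $\theta_j^*=0$ whenever $\theta_{0j}=0$, and $e>0$ such that
$$\|f^*-f_0\|_\infty\le e\le CK^{-r},\qquad \|g^{*\prime}-g_0'\|_\infty\le CK^{1-r}. \tag{A.2}$$
Any such nonrandom pair may be used. We take $e\asymp K^{-r}$ except in the proof of Theorem 3.

Put $\delta=e+(K/n)^{1/2}$. By (2.2), $\sqrt K\delta=O(n^{-c})$. For a large fixed $C_0$, let
$$\mathcal N=\{(b,f):f\in\mathcal S,\ \tau+\|f-f_0\|\le C_0\delta\}.$$
For large $n$, the constraints on (2.1) are inactive on $\mathcal N$.

Identify $u\in\mathcal S$ with its coefficients in a componentwise orthonormal basis, and write $u_g$ for its link component. Define $\Gamma_b,\dot\Gamma_b,d_b$ and $\Delta_b^*$ by
$$u^T\Gamma_b=m_{b,u},\quad \dot\Gamma_bu=u_g'(t_b)\nabla t_b,\quad d_b=g^{*\prime}(t_b)\nabla t_b,\quad \Delta_b^*=m_{b,f^*}-m_{b_0,f_0}.$$
On these quantities a subscript $0$ means $b=b_0$. For $f=f^*+u$, put
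$$\Delta=m_{b,f}-m_{b_0,f_0}=\Delta_b^*+u^T\Gamma_b.$$

Call a random vector $W$ of dimension $O(K)$ *standard* if $|W|\le C\sqrt K$ and $E(x^TW)^2\le C|x|^2$ for all $x$. By D1, (A.1) and integration along the segment from $b_0$ to $b$, the following vectors, or their rows, are standard:
$$\Gamma_b,\qquad \frac{\Gamma_b-\Gamma_0}{K\tau},\qquad \frac{\dot\Gamma_b}{K},\qquad \frac{\dot\Gamma_b-\dot\Gamma_0}{K^2\tau}.$$
They remain standard when multiplied by bounded variables. Also
$$|d_b|\le C,\qquad |d_b-d_0|\le CK\tau,\qquad |\Delta_b^*|\le C(\tau+e).$$

Let $\mathbb G=\mathbb P_n-P$. We write *w.h.p.* for "with probability $1-O(n^{-k})$ for every $k$".

**Lemma 1.** *Let $W,W'$ be standard, $x$ a nonrandom unit vector and $\epsilon>0$. Then w.h.p.*
$$|\mathbb GW|\le C\sqrt{K/n},\qquad \|\mathbb G(WW'^T)\|_{\rm op}\le CK/\sqrt n,\qquad |x^T\mathbb GW|\le n^{\epsilon-1/2},$$
*and, if the dimensions agree,*
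$$|(\mathbb GW)^T\mathbb GW'-n^{-1}\operatorname{tr}\operatorname{Cov}(W,W')|\le n^{\epsilon-1}\sqrt K. \tag{A.3}$$

**Proof.** The first three bounds follow from Bernstein's inequality and $K^2\le n$. For the first two, use a $1/4$-net of the unit sphere with $\exp(CK)$ points. For the second, note that $(x^TW)(y^TW')$ has variance and supremum $O(K)$ for unit $x,y$.

For (A.3), centre the vectors and fix $k\ge2$. The diagonal terms deviate from their mean by $O(Kn^{-3/2})$ in $L^k$. By the decoupling inequality (de la Peña, 1992), the $L^k$ norm of $\sum_{i\ne j}W_i^TW_j'$ is at most a constant times the norm obtained by taking the $W_j'$ from an independent sample. After division by $n^2$, restoring the diagonal in this decoupled sum costs $O(Kn^{-3/2})$.

Bernstein's inequality gives $\|x^T\mathbb GW\|_{L^k}\le C_k|x|/\sqrt n$. Apply it conditionally on the second sample, and then to each coordinate of the second sample mean. The resulting bound is $C_k\sqrt K/n$. Markov's inequality finishes the proof. ∎

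We use Lemma 1 simultaneously for all $b$, by a union bound over a grid of mesh $n^{-C}$. The unnormalized quantities have Lipschitz constants polynomial in $n$, so the discretization error can be made $O(n^{-3})$, and we omit it. The second bound also gives $\mathbb P_n(x^TW)^2\le C|x|^2$. Random bounds below hold w.h.p. unless written with $O_p$.

**Lemma 2.** *Suppose that there is no penalty, or that $\lambda_1,\lambda_2\to0$ and the nonzero components of $b_0$ and $\theta_0$ are bounded away from zero in norm. Then $(\hat b,\hat f)\in\mathcal N$ w.h.p., for large $C_0$.*

**Proof.** Let $D=\tau+\|f-f_0\|+e$. On the parameter set, $E\Delta^2\le CD^2$ and $\|\Delta\|_\infty\le C\min(1,\sqrt KD)$. The loss difference from $(b_0,f_0)$ equals $-\psi\Delta$ plus a remainder bounded by $C\Delta^2$.

Lemma 1 gives $|\mathbb G(\psi\Delta)|\le CD\delta$. Apply Bernstein's inequality to the remainder on a net of log-cardinality $CK\log n$. By D3, $R(b_0,f^*)-R(b_0,f_0)\le Ce^2$. Hence, by D4, $R_n(b,f)\le R_n(b_0,f^*)+x$ implies
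$$cD^2\le x+C\delta^2+CD\delta+C\min(1,\sqrt KD)\{D\delta\sqrt{\log n}+\delta^2\log n\}.$$
The penalty is $O(\lambda_1^2+\lambda_2^2)$, so the estimator has $D=o(1)$. Its active components therefore lie where SCAD is constant, and its penalty is at least that of $(b_0,f^*)$. We may thus take $x=0$. The display gives first $D\le C\delta\sqrt{\log n}$ and then, since $\sqrt K\delta=O(n^{-c})$, $D\le C\delta$. ∎

Let $A=E(\psi'\Gamma_0\Gamma_0^T)$. Condition D4 at $b=b_0$ gives $A\succeq(2/L)I$. Define
$$Hw=\nabla J_{w_g}(b_0)-E(\psi'd_0m_{b_0,w}).$$
Then $|Hw|\le C\|w\|$, and on $\mathcal S$ we regard $H$ as a matrix. Put
$$\zeta=A^{-1}\mathbb P_n(\psi\Gamma_0),\qquad w^*=f^*-f_0-A^{-1}E(\psi'\Delta_0^*\Gamma_0),\qquad \Xi=\mathbb G(\psi\dot\Gamma_0).$$
For nonrandom $u$, let $\Omega(u)=E\{\psi'(u^T\Gamma_0)\dot\Gamma_0u\}$. Finally let $S=S_1+S_2+S_3$, where
$$S_1=Hw^*,\qquad S_2=\Xi\zeta-\Omega(\zeta),\qquad S_3=\mathbb G(\psi d_0)+H\zeta.$$
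Lemma 1 and a variance calculation give
$$|S_1|\le Ce,\qquad |S_2|\le CK^2/n,\qquad E|S_3|^2\le C/n,\qquad |S_3|\le Cn^{\epsilon-1/2}. \tag{A.4}$$

**Lemma 3.** *Suppose $K\delta\to0$. There is a nonrandom function $Q$ with $Q(0)=0$ such that, for $\tau\le C_0\delta$ and large $n$,*
$$Q(v)\ge\tau^2/(2L),\qquad |\nabla Q(v)|\le C\tau,$$
*with $C$ independent of $C_0$. Moreover, w.h.p., at every $(b,f)\in\mathcal N$ with $\nabla_fR_n(b,f)=0$,*
$$\nabla_bR_n(b,f)=\nabla Q(v)-S+o(\tau+e+n^{-1/2}). \tag{A.5}$$

**Proof.** Put $\gamma=\tau+e+n^{-1/2}$. Each $o(\gamma)$ below is $O\{(K\delta+K^{1-r})\gamma\}$. In particular, $\sqrt K\delta^2\le K\delta\gamma$. On $\mathcal N$ we have $\|\Delta\|_\infty\le C\sqrt K\delta$ and $\mathbb P_n\Delta^2\le C\delta^2$. In $L^2(\mathbb P_n)$,
$$\Delta=\Delta_0^*+v^Td_0+u^T\Gamma_0+O(K\delta\tau).$$

*Step 1: the equation for $f$.* Taylor's formula gives
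$$0=\mathbb P_n(\psi\Gamma_b)-\mathbb P_n(\psi'\Delta\Gamma_b)+O(\sqrt K\delta^2).$$
For unit $s\in\mathcal S$, D3, D5 and Lemma 1 give, uniformly in $s$,
$$s^T\mathbb P_n(\psi\Gamma_b)=s^TA\zeta+v^T\nabla J_{s_g}(b_0)+O(K\tau^2+K\tau\sqrt{K/n}).$$
In the second term, replacing $\Gamma_b$ by $\Gamma_0$ costs $O(K\delta\tau)$, and replacing $\mathbb P_n$ by $E$ costs $O(\sqrt K\delta^2)$. That term is therefore $E\{\psi'(\Delta_0^*+v^Td_0)\Gamma_0\}+Au+o(\gamma)$. Solving for $u$,
$$w:=f-f_0=w^*+\zeta+A^{-1}H^Tv+o(\gamma),\qquad |u-\zeta|\le C\gamma. \tag{A.6}$$

*Step 2: the gradient in $b$.* Similarly,
$$-\nabla_bR_n=\mathbb P_n\{\psi(d_b+\dot\Gamma_bu)\}-\mathbb P_n(\psi'\Delta d_b)-\mathbb P_n(\psi'\Delta\dot\Gamma_bu)+O(\delta^2+K^{3/2}\delta^3).$$
The remainder is $o(\gamma)$. Since $\|w_g'\|\le C(K\delta+K^{1-r})$, D5 shows that the population part of the first term is
$$\nabla J_{g_0}(b)+\nabla J_{w_g}(b_0)+o(\gamma).$$
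Its centred part is
$$\mathbb G(\psi d_0)+\Xi u+O\{(K\tau+K^2\tau\delta)\sqrt{K/n}\}=\mathbb G(\psi d_0)+\Xi\zeta+o(\gamma),$$
because $\|\Xi\|_{\rm op}\le CK\delta$. As in Step 1,
$$\mathbb P_n(\psi'\Delta d_b)=E(\psi'd_0m_{b_0,w})+E(\psi'd_0d_0^T)v+o(\gamma).$$
By (A.6), $\Delta=\zeta^T\Gamma_0+O(\gamma)$ and $\dot\Gamma_bu=\dot\Gamma_0\zeta+O(K\gamma)$ in $L^2(\mathbb P_n)$. Hence
$$\mathbb P_n(\psi'\Delta\dot\Gamma_bu)=\Omega(\zeta)+O(K\delta\gamma+K^3n^{-3/2})=\Omega(\zeta)+o(\gamma).$$
Collecting terms and inserting (A.6) proves (A.5) with
$$Q(v)=\tfrac12v^T\{E(\psi'd_0d_0^T)-HA^{-1}H^T\}v-J_{g_0}(b_0+v).$$

*Step 3: properties of $Q$.* Conditions D3 and D4 give $J_{g_0}(b_0)=0$ and $\nabla J_{g_0}(b_0)=0$. Thus $Q(0)=0$, and D5 gives $|\nabla Q(v)|\le C\tau$.

Now take $u=A^{-1}H^Tv$. The difference $m_{b,f_0+u}-m_{b_0,f_0}$ tends to zero uniformly and equals $v^Td_0+u^T\Gamma_0+o(\tau)$ in $L^2(P)$. By Taylor's formula and D5,
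$$R(b,f_0+u)-R(b_0,f_0)=\tfrac12v^TE(\psi'd_0d_0^T)v-J_{g_0}(b)-v^THu+\tfrac12u^TAu+o(\tau^2).$$
The right side is $Q(v)+o(\tau^2)$, so D4 gives the lower bound. ∎

**Proof of Theorem 1.** By passing to subsequences, we may assume that $K\delta$ is bounded away from zero or tends to zero. In the first case $K^3/n\ge c$, so $\delta\le C\rho_n$, and Lemma 2 gives the rate in both parts. Assume from now on that $K\delta\to0$.

(a) On $\mathcal N$, the Hessian of $R_n$ in $f$ is $A+o(1)$. Also $|\nabla_fR_n(b,f^*)|\le C(\delta+\tau)$. Enlarging $C_0$ if necessary, for every $b$ between $b_0$ and $\hat b$ there is a unique solution $\hat f_b$ of $\nabla_fR_n=0$ in $\mathcal N$. It is continuously differentiable in $b$, and $\hat f_{\hat b}=\hat f$.

The function $b\mapsto R_n(b,\hat f_b)$ has gradient (A.5). Integrating along the segment, with $\hat\tau=|\hat b-b_0|$,
$$0\ge R_n(\hat b,\hat f)-R_n(b_0,\hat f_{b_0})\ge\frac{\hat\tau^2}{2L}-|S|\hat\tau-o\{\hat\tau(\hat\tau+e+n^{-1/2})\}.$$
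By (A.4), $\hat\tau=O_p(\rho_n)$. All constants are uniform over $\mathcal P$.

(b) On $\mathcal N$, $|\nabla_fR_n|\le C\delta$. If an inactive $\hat\theta_j$ were nonzero, its norm would be $O(\delta)=o(\lambda_1)$, and stationarity in its radial direction would give $\lambda_1\le C\delta$. So all inactive $\hat\theta_j$ vanish w.h.p.

The model without these components still satisfies D1–D5. Its penalty on $\theta$ is constant on $\mathcal N$, and the penalty at $\hat b$ is at least that at $b_0$. The argument for (a) therefore applies. Finally, (A.5) gives $|\nabla_bR_n(\hat b,\hat f)|=O_p(\rho_n)$. If $\lambda_2/\rho_n\to\infty$, the same stationarity argument removes the inactive index coefficients. Active components are retained by consistency. ∎

From here on we work with the laws of Section 4 and take $\theta^*=\theta_0$.

**Lemma 4.** *There is $\alpha_0>0$ such that, for large enough $L$, every law (4.1) of size at most $\alpha_0$ belongs to $\mathcal P_{\rm sym}$.*

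**Proof.** For small size, (4.1) is a $C^2$-small perturbation of $\phi_1$ on a fixed compact set. It is therefore a symmetric log-concave density. Conditions D1–D3 and D5 follow at once, and we may assume $g_0'\ge1/2$.

For $x$ in a bounded set, the excess risk of a shift by $x$ under $\phi_1$ is $\phi_{\sqrt{1+h^2}}(0)-\phi_{\sqrt{1+h^2}}(x)\ge cx^2$. The even perturbations change it by at most $C\alpha_0x^2$. Thus
$$R(b,f)-R(b_0,f_0)\ge c\big[\|\theta-\theta_0\|^2+E\{g(t_b)-g_0(T)\}^2\big].$$
Write $\beta=\beta(b)$ and $\beta_0=\beta\cos\vartheta+\beta^\perp\sin\vartheta$, where $\beta^\perp$ is a unit vector orthogonal to $\beta$. The map $X\mapsto2(X^T\beta)\beta-X$ preserves $t_b$ and the law of $X$. If it sends $T$ to $T'$, then
$$E\{g(t_b)-g_0(T)\}^2\ge\tfrac14E\{g_0(T)-g_0(T')\}^2\ge c\sin^2\vartheta\ge c'\tau^2.$$
For the middle inequality, restrict to the event $|X^T\beta|\le1/4$, $1/8\le|X^T\beta^\perp|\le1/4$. It has fixed positive probability, and $\Lambda'$ is bounded below on $[-1/2,1/2]$. The last inequality holds because $\vartheta$ stays away from $\pi$. Finally, $\|g-g_0\|\le[E\{g(t_b)-g_0(T)\}^2]^{1/2}+C\tau$. This proves D4. ∎

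Let $\mathbf s(t)$ be the vector of orthonormal basis splines. For a function $z$, put $\mathsf M[z]=E\{z(T)\mathbf s(T)\mathbf s(T)^T\}$, so that $\|\mathsf M[z]\|_{\rm op}\le\|z\|_\infty$. Define
$$F_b(t)=E(\psi'|t_b=t),\qquad G_b(t)=E(\psi^2|t_b=t),\qquad \Upsilon(b)=\operatorname{tr}(\mathsf M[F_b]^{-1}\mathsf M[G_b]).$$
The matrix $A_b=E(\psi'\Gamma_b\Gamma_b^T)$ is block diagonal and uniformly positive definite. Its link block is $\mathsf M[F_b]$, and its other blocks do not depend on $b$. A superscript $(1)$ denotes a first coordinate.

**Lemma 5.** *Consider a law made of finitely many blocks. One of them has fixed $\chi,\alpha$ and frequency $\omega\to\infty$.*

(a) *Let that block be of type I. Suppose either that it is the only block of type I, or that all other blocks are fixed and of type I and $e\asymp K^{-r}$. Then $S_1^{(1)}\le o(e)$. There are $c,C_1$, independent of $\alpha$, such that*
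$$S_1^{(1)}\le-c\alpha^2\omega^{-r}+o(e)\quad\text{if }\omega\ge C_1K.$$

(b) *Let that block be of type II, and let all other blocks of type II be fixed. There are $c,C_2$, depending on $\chi,\alpha$, such that $K\ge C_2\omega$ and $\|\nu'\|_\infty\le c\omega$ imply, for large $n$,*
$$\partial_1\Upsilon(b_0)\le-cK\omega. \tag{A.7}$$
*If also $\omega\ge n^\epsilon\sqrt K$ for some $\epsilon>0$, then $S_2^{(1)}\le-cK\omega/n$ w.h.p.*

**Proof.** (a) Let $\Pi$ be the projection on splines for the inner product $\langle s,z\rangle_F=\langle Fs,z\rangle$. Then $w_g^*=-(I-\Pi)\eta$, which has norm $O(e)$. By (4.2),
$$S_1^{(1)}=\langle\nu g^{*\prime},(I-\Pi)\eta\rangle.$$
Write $\nu=\nu_\circ+\nu_\omega$ and $\eta=\eta_\circ-\omega^{-r}\nu_\omega$, where $\circ$ marks the fixed blocks. Uniformly, $\nu g^{*\prime}=\nu_\circ(1+\eta_\circ')+\nu_\omega+o(1)$.

When fixed blocks of type I are present, $F$ is constant. The smooth function $\nu_\circ(1+\eta_\circ')$ is within $o(1)$ of a spline, so it contributes $o(e)$. Also $\|(I-\Pi)\eta_\circ\|=O(K^{-M-1})=o(e)$. In both cases $F=F_*$ on the support of $\nu_\omega$, and hence
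$$S_1^{(1)}=-\omega^{-r}F_*^{-1}\|(I-\Pi)\nu_\omega\|_F^2+o(e).$$
Integration by parts and (A.1) give $|\langle\nu_\omega,s\rangle|\le C\alpha K\|s\|/\omega$ for every spline $s$. Thus $\|\Pi\nu_\omega\|_F\le C\alpha K/\omega$, whereas $\|\nu_\omega\|_F\ge c\alpha$. This proves (a).

(b) Put $\kappa=\mathbf s^T\mathsf M[F]^{-1}\mathbf s\ge0$. Then $\kappa=\sum_jN_jN_j^*$, where the $N_j$ are the B-splines and the $N_j^*$ are their duals for $\langle\cdot,\cdot\rangle_F$. The Gram matrix bound gives $\|N_j\|\|N_j^*\|\le C$. Choose $x_j$ in the support of $N_j$. For Lipschitz $z$,
$$\langle Fz,\kappa\rangle=\sum_jz(x_j)+O(\operatorname{Lip}z)=K\langle z,1\rangle+O(\|z\|_\infty+\operatorname{Lip}z).$$
Apply this to $z=\sigma'/F$. Its Lipschitz constant is $O(\omega^2)$, and $\langle z,1\rangle=\frac12\alpha^2\|\chi\|^2\omega+O(1)$. For large $C_2$,
$$\langle\sigma',\kappa\rangle\ge\tfrac14\alpha^2\|\chi\|^2K\omega. \tag{A.8}$$

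Choose rotations $O_b$, smooth in $b$, with $O_b\beta_0=\beta(b)$. If $\bar F(x)=E(\psi'|X=x)$, then
$$F_b(t)=E\{\bar F(O_bX)\mid T=t\}, \tag{A.9}$$
and likewise for $G_b$. Both are therefore smooth in $b$. Differentiating $\langle F_b,s\rangle=E\{\psi's(t_b)\}$ and using (4.2) gives $\partial_1F_b=-\nu'$ at $b_0$. In the same way $\partial_1G_b=-\sigma'$. Thus
$$\partial_1\Upsilon(b_0)=-\langle\sigma',\kappa\rangle+O(K\|\nu'\|_\infty),$$
and (A.7) follows.

By (A.3) and (4.2),
$$(\Xi\zeta)^{(1)}=\frac{\langle\sigma,\kappa'\rangle}{2n}+O(n^{\epsilon/2-1}K^{3/2})=-\frac{\langle\sigma',\kappa\rangle}{2n}+o(K\omega/n).$$
Also $\Omega(\zeta)^{(1)}=\langle\nu,\zeta_g\zeta_g'\rangle=-\frac12\langle\nu',\zeta_g^2\rangle=O(\|\nu'\|_\infty K/n)$. Now use (A.8). ∎

For large $K$, Lemma 3 is unavailable, and we compare values of the criterion instead.

**Lemma 6.** *Let $K\ge n^{1/3}/\log n$ and $\lambda_1,\lambda_2\to0$. Consider finitely many blocks with fixed cutoffs and amplitudes and with frequencies $O(\omega)$. Suppose that (A.7) holds, that $\omega\ge n^{1/4+c}$ for some $c>0$, and that $K^{-r}=o(K\omega/n)$. Put $x_n=\min(K\omega/n,1/\omega)$. If $b_0\ne0$ or $\lambda_2=o(x_n)$, then $|\hat b-b_0|\ge c'x_n$ w.h.p. for some $c'>0$.*

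**Proof.** Let $\xi_b=\mathbb P_n(\psi\Gamma_b)$ and $y_b=E(\psi'\Delta_b^*\Gamma_b)$, so that $|y_b|\le C(\tau+e)$. On $\mathcal N$, Taylor's formula and Lemma 1 give, for any $\epsilon>0$,
$$R_n(b,f^*+u)-R_n(b_0,f_0)=-u^T(\xi_b-y_b)+\tfrac12u^TA_bu+O(\tau^2+e^2+n^{\epsilon-1}+\sqrt K\delta^3).$$
The quadratic has a minimizer of norm $O(\delta+\tau)$. Its minimum is $-\frac12\xi_b^TA_b^{-1}\xi_b+O(\tau^2+e^2+n^{\epsilon-1})$. Apply (A.3) and note that $e^2=o(K/n)$. For $\tau\le\delta$, the minimum of $R_n(b,\cdot)$ within $\mathcal N$ is then
$$C_n-\frac{\Upsilon(b)}{2n}+O(\tau^2+e^2+n^\epsilon K^2n^{-3/2}), \tag{A.10}$$
where the random variable $C_n$ does not depend on $b$.

Put $z_n=K\omega x_n/n=\min(K^2\omega^2/n^2,K/n)$. Then $x_n\le\delta$ and $x_n^2\le z_n$. For small $\epsilon$, the hypotheses and (2.2) make the last two errors in (A.10) $o(z_n)$.

By (A.9), the $j$th derivatives of $F_b$ and $G_b$ in $b$ are $O(\omega^j)$ for $j=1,2$. Those of $\Upsilon$ are therefore $O(K\omega^j)$.

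Decrease the first coordinate of $b_0$ by $c_1x_n$. For small $c_1$, (A.7) shows that (A.10) is at most $C_n-c_2z_n$ at this point, with $c_2>0$. For small $c'$, (A.10) is at least $C_n-c_2z_n/2$ throughout $\tau\le c'x_n$.

The penalty on $\theta$ is constant on $\mathcal N$. If $b_0\ne0$, the displaced point has the least index penalty in $\mathcal N$. Otherwise that penalty is $O(\lambda_2^2)=o(z_n)$. Lemma 2 now excludes $|\hat b-b_0|\le c'x_n$. ∎

**Proof of Theorem 2.** First suppose $K\le n^{1/3}/\log n$. A local minimizer in $\mathcal N$ has $\nabla_fR_n=0$, since all $\theta_{0j}$ are active. It has $\partial_1R_n=0$ if $b_0\ne0$, and $|\partial_1R_n|\le\lambda_2$ otherwise. Lemma 3 gives
$$C\tau\ge|S^{(1)}|-\lambda_2\mathbf 1\{b_0=0\}-o(e+n^{-1/2}), \tag{A.11}$$
with $C$ independent of $C_0$. This covers the global minimizer by Lemma 2. Local minimizers with $\tau>\delta$ satisfy the desired bound trivially. By (A.4), $S_3=o_p(\rho_n)$.

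(a) Use one block of small fixed amplitude, and distinguish three cases.

*Case 1: $K^2/n\le c_0K^{-r}$.* Use type I with $\omega=C_1K$. By Lemma 5(a) and (A.4), $S_1^{(1)}+S_2^{(1)}\le-cK^{-r}$ if $c_0$ is small. Here $K^{-r}\asymp\rho_n$, so (A.11) gives the result.

*Case 2: $K^2/n>c_0K^{-r}$ and $K\le n^{1/3}/\log n$.* Use type II with $\omega=K/C_2$. Then $S_1=0$, and Lemma 5(b) gives $S_2^{(1)}\le-cK^2/n$. Here $K^2/n\asymp\rho_n$, so (A.11) applies again. This works for every fixed $c_0>0$.

*Case 3: $K>n^{1/3}/\log n$.* Use type II with $\omega=\min\{K/C_2,(n/K)^{1/2}\}$. Then $x_n=K\omega/n\asymp\rho_n$. Lemma 5(b), (2.2) and $r>1$ verify the hypotheses of Lemma 6, which gives the result.

(b) Pass to a subsequence on which either $K^{r+2}/n\to0$, or one of Cases 2 and 3 holds throughout with a fixed $c_0$. In the first situation Case 1 eventually holds for every $c_0$. Lemmas 5 and 6 show that the argument for (a) remains valid in the presence of finitely many fixed blocks of the same type.

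Take disjoint intervals $I_1,I_2,\dots$ in $(-1/2,1/2)$ and put $n_0=1$. Suppose that blocks $1,\dots,j-1$ and the sample size $n_{j-1}$ have been chosen. On $I_j$, choose an amplitude so small that the new block has size at most $2^{-j}\min(\alpha_0,1/n_{j-1})$ at every frequency. The argument for (a) supplies a constant $c_j>0$.

Choose $n_j>n_{j-1}$ so large that $\epsilon_{n_j}\le c_j$ and the lower bound $c_j\rho_{n_j}$ holds with probability at least $1-1/j$. For the statement on local minimizers, use a value $C_0\ge j$ at this stage. Freeze the frequency of block $j$ at its value for $n_j$.

The sum of all blocks has size at most $\alpha_0$, so it defines a law $P\in\mathcal P_{\rm sym}$. By (4.1), its total variation distance from the law with only the first $j$ blocks is at most $C2^{-j}/n_j$. The corresponding samples of size $n_j$ are within $C2^{-j}$ in total variation. The two links differ by at most $1/n_j=o(\delta_{n_j})$. The lower bounds at the sample sizes $n_j$ therefore transfer to $P$.

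If $K^{r+2}/n\to0$, only type I blocks are used, and the last assertion follows from Section 4.2. ∎

**Proof of Theorem 3.** Let $K_0=c_0n^{1/(r+2)}$, with $c_0$ to be chosen. Take a type II block of small fixed amplitude and frequency $\omega_2=K_0/C_2$. On a disjoint interval take a type I block of frequency $\omega_1=C_1K_0$. Since $C_1$ does not depend on the amplitude, we can fix the latter block's amplitude so small that the condition $\|\nu'\|_\infty\le c\omega_2$ of Lemma 5(b) holds.

For $K\le\omega_1$, take $g^*(t)=t$, which satisfies (A.2) with $e=C\omega_1^{-r}$. For larger $K$, take $e=CK^{-r}$. Thus $e=O(K_0^{-r})$ for all $K$. Since $r<2$, both $n^{-1/2}$ and, w.h.p., $|S_3|$ are $o(K_0^{-r})$.

If $K\le K_0$, Lemma 5(a) and (A.4) give
$$S_1^{(1)}+S_2^{(1)}\le-cK_0^{-r}+CK_0^2/n\le-\tfrac c2K_0^{-r},$$
once $c_0$ is small. Fix this $c_0$.

If $K_0<K\le n^{1/3}/\log n$, the two biases cannot cancel. Lemma 5 gives $S_1^{(1)}\le o(K_0^{-r})$ and $S_2^{(1)}\le-cK_0^2/n$. In both ranges, (A.11) yields $|\hat b-b_0|\ge cn^{-r/(r+2)}$.

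If $K>n^{1/3}/\log n$, apply Lemma 6 with $\omega=\omega_2$. Its hypotheses hold because $1/4<1/(r+2)<1/3$ and $K^{-r}\ll K_0^{-r}\asymp K_0^2/n\ll K\omega_2/n$. It gives
$$|\hat b-b_0|\ge c\min(KK_0/n,\,1/K_0)\ge cK_0^2/n .$$

All remainder bounds are uniform in $K$. Each exceptional event has probability $O(n^{-2})$ and does not depend on $\lambda_1,\lambda_2\le\bar\lambda_n$. A union bound over the fewer than $n$ values of $K$ completes the proof. ∎
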